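# HOW LARGE FIXED INTEGER NETWORKS MUST BE TO MAKE A DIGRAPH STRONGLY CONNECTED

Claude

*Autonomous unpublished manuscript*

A *covering* (or dijoin) of a digraph is a set of edges whose contraction makes it strongly connected. Suppose that the minimum cost of a covering is computed by a fixed sequence of minimum cost flow problems with integer demands and capacities, each arc cost being an integer linear form in the edge costs or the optimum of an earlier problem. We prove that the total number of arcs needed in the worst case is $2^{\Theta(m)}$ for digraphs with $m$ edges and $2^{\Theta(\sqrt m)}$ for planar ones. The planar bound also holds for feedback arc sets, although both planar problems have linear programs of size $O(m)$.

## 1. Introduction

Frank's algorithm [3] for a minimum cost covering resembles the primal-dual method for circulations. It differs in that part of its auxiliary digraph has to be rebuilt whenever the covering changes, and Frank singled out this step as the bottleneck. Later implementations [4], [13] run in $O(n^2m)$ steps on $n$ vertices and $m$ edges. The most radical improvement would be to construct the networks once, from the digraph alone, and leave the rest to a flow algorithm. We determine how large such networks have to be when their data are integers.

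Let $G=(V,E)$ be a weakly connected digraph, parallel edges being allowed. A *kernel* is a non-empty proper subset of $V$ which no edge leaves, and the edges entering it form a *dicut*. The coverings are the edge sets which meet every dicut. A cost function $d$ on $E$ is always non-negative and integer valued, and $\tau_d$ denotes the least cost of a covering.

A *network* consists of nodes, arcs and an integer demand $b(v)$ at each node $v$. A *flow* is a non-negative function on the arcs with net inflow $b(v)$ at every $v$. Non-negative integer lower and upper capacities can be removed in the usual way by at most tripling the number of arcs, so we omit them.

A *flow program* for $G$ is a sequence of networks, called *gates*, which does not depend on $d$. The cost of each arc is prescribed to be either a linear form in $d$ with integer coefficients, or the value of an earlier gate. The *value* of a gate is the minimum cost of a flow in it. For every $d$, all values must be finite and the last must equal $\tau_d$. The *size* of the program is its total number of arcs, and $\varphi(G)$ is the least possible size.

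Demands and coefficients may be arbitrarily large and of either sign. The minimum and the sum of two numbers are values of gates with two arcs. Flow programs therefore include dynamic programming with these two operations, freely combined with shortest path, assignment and circulation problems.

**Theorem A.** *The maximum of $\varphi(G)$ over planar digraphs with $m$ edges is $2^{\Theta(\sqrt m)}$.*

By planar duality the same holds for minimum cost feedback arc sets in planar digraphs. Without planarity, the trivial program which lists all coverings is optimal up to a constant factor in the exponent.

**Theorem B.** *The maximum of $\varphi(G)$ over all digraphs with $m$ edges is $2^{\Theta(m)}$.*

Exponential lower bounds for other problems were proved by Jerrum and Snir [6] for dynamic programming, and by Fiorini and Pashkovich [2] for a single uncapacitated network with one source and one sink. The assignment problem is already hard in both models, whereas here it is one gate. Fiorini and Pashkovich asked for lower bounds in the presence of capacities. Such bounds can be derived from lower bounds on the size of linear programs, as in Grochow's work on projections of the permanent [5].

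For coverings that route cannot give a superpolynomial bound, since Wong's formulation of arborescences [15] yields a linear program of size $O(nm)$. In the plane, the cheapest way to make all vertices reachable from a root is even an assignment problem of linear size, and so is the cheapest way to let them all reach the root (see § 7). Theorem A shows that the two requirements together are much harder for flow programs.

The obstruction comes from Schrijver's counterexample [12] to the packing conjecture of Edmonds and Giles [1]. We show that a program which handles many copies of it must pass its solutions through narrow cuts, where they can be taken apart and recombined. The final counting follows the idea of [2] and [6]. The cuts are uncrossed like the strict kernels of [3] and the tight cuts of matching theory [9].

## 2. Solutions and unit kernels

Fix a flow program for $G$. We define the *solutions* of a gate, and their *vectors* in $\mathbb Z^E$, recursively.

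If the cost of an arc $a$ is a linear form, a *piece* on $a$ is a copy of $a$, and its vector is the coefficient vector of the form. If the cost is the value of a gate, a piece on $a$ is a copy of $a$ together with a solution of that gate, whose vector it inherits. A solution is a finite multiset of pieces whose arcs form a flow. Its vector is the sum of their vectors.

By the integrality theorem for flows, the value of a gate is the minimum of $d\cdot v$ over the vectors $v$ of its solutions. Solutions of the last gate are called *complete*. A complete solution *passes through* a gate if a solution of that gate occurs in it, at any depth.

(2.1) **Lemma.** *For every $d$, the $d$-optimal complete solutions and the $d$-optimal coverings yield the same vectors on the edges of positive cost.*

**Proof.** Let $v$ be the vector of a complete solution. Taking the indicator of an edge, and then of a dicut, as cost function, we see that $v\ge0$ and that the support of $v$ is a covering. If $d\cdot v=\tau_d$, this covering is optimal and its indicator equals $v$ wherever $d>0$.

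Conversely, let $B$ be a $d$-optimal covering. Raising the costs outside $B$ by one does not change the optimum. A solution optimal for the raised costs is therefore $d$-optimal and vanishes outside $B$. By the first part it agrees with the indicator of $B$ wherever $d>0$. ∎

A *marking* of $G$ consists of $N$ disjoint dicuts $\{g_i,g_i'\}$ of two edges each, with $g_i$ marked. A covering is *regular* if it contains exactly one edge of each pair. Its *word* is the 0–1 vector whose $i$-th bit is 1 if it contains $g_i$. We require of a marking that all $2^N$ words occur.

Fix a marking, and let $d_0$ be the indicator of its $2N$ edges. The $d_0$-optimal coverings are the regular ones. We now prune the program. In each gate keep only the arcs used by some $d_0$-optimal solution of that gate. By complementary slackness, every flow on the remaining arcs is optimal. Discard the gates on which the last one no longer depends. Finally, in each gate identify one node from every weak component, adding their demands. This does not change the flows.

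From now until the end of § 4 we work with the pruned program. It has the following properties.

(2.2) (a) *Its complete solutions are the $d_0$-optimal complete solutions of the original program.*
(b) *Every arc is used by a solution of its gate, and some complete solution passes through every gate.*
(c) *Every gate is weakly connected.*

Write $x_i$ for the coordinate of a vector at $g_i$. By (2.1), every complete solution has a word $(x_1,\dots,x_N)\in\{0,1\}^N$, and all words occur.

Inside a complete solution, any solution of a gate $h$ can be replaced by any other. Hence $x_i$ takes either one value or two consecutive values on the solutions of $h$. In the second case $i$ is *free* at $h$. Let $F(h)$ be the set of free indices. For an arc $a$, let $F(a)=F(h')$ if its cost is the value of the gate $h'$, and $F(a)=\emptyset$ otherwise.

If $S$ is a kernel of a gate, every solution has exactly $b(S)$ pieces entering $S$. By (2.2)(b) and (c) we have $b(S)\ge1$. We call $S$ a *unit kernel* if $b(S)=1$.

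(2.3) *If two unit kernels intersect and their union is not the whole node set, then their union is a unit kernel.*

Indeed, their intersection and union are kernels whose demands add up to 2.

(2.4) **Lemma.** *For each $i\in F(h)$ there are a unit kernel $S_i$ of $h$ and a label 0 or 1 for each piece entering $S_i$, with the following properties.*

(a) *In a complete solution through $h$, the bit $x_i$ is the label of the unique piece entering $S_i$.*

(b) *If $a$ is an arc of $h$ and $i\in F(a)$, then $a$ enters $S_i$. If $a$ enters $S_i$ and $i\notin F(a)$, then all pieces on $a$ have the same label.*

**Proof.** Let $k$ and $k+1$ be the values of $x_i$ on the solutions of $h$. Let $\alpha(a)$ and $\beta(a)$ be its least and greatest values on the pieces on $a$. Over all flows $f$ we have $\min\alpha\cdot f=k$ and $\max\beta\cdot f=k+1$. By duality there are integer potentials $p,p'$ such that $p\cdot b=k$, $p'\cdot b=k+1$, and
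$$p(v)-p(u)\le\alpha(a)\le\beta(a)\le p'(v)-p'(u)\qquad\text{for every arc }a=(uv).$$

The function $q=p'-p$ does not decrease along any arc. Thus $\{v:q(v)\ge t\}$ is a kernel for each integer $t$ with $\min q<t\le\max q$. The demands of these kernels are positive integers with sum $q\cdot b=1$. So there is just one such $t$, and its kernel $S_i$ is a unit kernel.

Give a piece on $(uv)$ the number $x_i-p(v)+p(u)$. By the displayed inequalities, this is 0 or 1 if the arc enters $S_i$, and 0 otherwise. We take it as the label, and (b) follows.

In a solution of $h$ these numbers add up to $x_i-k$. The rest of a complete solution contributes $-k$ to $x_i$, since both $k$ and $k+1$ must lead to a total in $\{0,1\}$. This gives (a). ∎

We say that a solution of $h$ *reads* $i$ on the arc by which it enters $S_i$.

Reversing all arcs of $h$ and negating its demands gives the *mirror* of $h$. It has the same solutions, and each $S_i$ is replaced by its complement. Everything said about a gate applies to its mirror as well.

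## 3. Exchanging and halving solutions

Let $J$ be a set of indices. A class of complete solutions is *$J$-exchangeable* if the following holds for any two members $\sigma,\sigma'$. There are two complete solutions whose vectors have the same sum as those of $\sigma$ and $\sigma'$, and the word of one of them agrees with $\sigma'$ on $J$ and with $\sigma$ elsewhere.

Interchanging the two solutions of a gate gives the first example.

(3.1) *The complete solutions through a gate $h$ form an $F(h)$-exchangeable class.*

We can also exchange within a gate. Fix a root node $r$ in each gate. Call an arc $a$ *narrow* if it enters a unit kernel avoiding $r$. Let $R(a)$ be the union of all such kernels entered by $a$. They all contain the head of $a$. By (2.3), $R(a)$ is again a unit kernel which avoids $r$ and is entered by $a$.

(3.2) **Lemma.** *If a solution uses the narrow arcs $a$ and $a'$, then $R(a)$ and $R(a')$ are disjoint or one contains the other.*

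**Proof.** If they intersect, their union is a unit kernel. The piece entering the union enters one of the two sets, so it lies on $a$ or $a'$, say on $a$. By definition, $R(a)$ then contains the union. ∎

Let $a$ be a narrow arc of $h$. Let $K(a)$ consist of those $i\in F(h)$ for which $a$ enters $S_i$. We have $F(a)\subseteq F(h)$, and so $F(a)\subseteq K(a)$ by (2.4)(b).

In a solution using $a$, the piece on $a$ is the only one with exactly one end in $R(a)$. Two such solutions can therefore interchange all their pieces with both ends in $R(a)$. Every free index is read exactly once, both before and after the interchange. Consequently the set $I(a)$ of indices read on arcs with both ends in $R(a)$ is the same for all solutions using $a$.

A set $J$ is *admissible* for $a$ if $I(a)\subseteq J\subseteq I(a)\cup K(a)$ and $J$ contains all of $F(a)$ or none of it.

(3.3) **Lemma.** *If $J$ is admissible for a narrow arc $a$, then the complete solutions using $a$ form a $J$-exchangeable class.*

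**Proof.** Interchange the pieces inside $R(a)$. If $F(a)\subseteq J$, interchange the pieces on $a$ too. By (2.4)(b) the bits in $K(a)-F(a)$ are the same in both solutions, so (2.4)(a) gives the required word. ∎

A triple $T\subseteq F(h)$ is a *claw* of $h$ if the three sets $S_i$ $(i\in T)$ are pairwise disjoint, in $h$ or in its mirror. A pattern of bits is *odd* if its sum is odd.

(3.4) **Lemma.** *Let $T$ be a claw of $h$. Suppose that the $d$-optimal complete solutions through $h$ show all four odd patterns on $T$. Then some $d$-optimal complete solution has an even pattern on $T$.*

**Proof.** We may assume that the sets $S_i$ $(i\in T)$ are disjoint in $h$ itself. Choose four optimal complete solutions showing the four patterns, and let $\sigma_1,\dots,\sigma_4$ be their solutions of $h$. These are optimal for $h$, and the solutions attached to their pieces are optimal too. By complementary slackness, any solution of $h$ assembled from their pieces is optimal.

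We use the following fact twice. If all net inflows of a digraph are even, its arcs can be split into two classes, each giving half the net inflow at every node. It follows by rounding the flow which is $1/2$ on every arc.

Regard all pieces of $\sigma_1,\dots,\sigma_4$ as distinct arcs. For each $i\in T$, delete $S_i$ and the pieces inside it. Let each piece which entered $S_i$ end instead at a new node $t_i^0$ or $t_i^1$, according to its label. Each remaining old node $v$ has net inflow $4b(v)$. Each new node has net inflow 2, because each bit is 1 in two of the four odd patterns.

Halve this digraph and keep one class. Identify $t_i^0$ with $t_i^1$ for each $i\in T$, and halve again. Each of the two resulting classes gives net inflow $b(v)$ at the old nodes and contains one piece entering each $S_i$. For each $i\in T$, these pieces have opposite labels in the two classes.

Complete each class inside $S_i$ by the pieces of that $\sigma_j$ which supplied its entering piece. We obtain two optimal solutions of $h$ with complementary patterns on $T$. One of the patterns is even. Substituting that solution for $\sigma_1$ proves the lemma. ∎

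## 4. A criterion for large programs

Suppose that the indices are partitioned into *blocks* of equal size $\ell>20$. A set of indices is *small* if it has fewer than $\ell/20$ elements in every block. It is *large* if its complement is small, and *wide* if it is neither small nor large.

A set of triples is *rich* if every block contains three disjoint sets, each of at least $\ell/20$ elements, all of whose transversal triples belong to it.

(4.1) **Lemma.** *Every complete solution does at least one of the following.*

(a) *It passes through a gate $h$ with $F(h)$ wide.*

(b) *It uses a narrow arc, of a gate or its mirror, which has a wide admissible set.*

(c) *It passes through a gate whose set of claws is rich.*

**Proof.** Suppose that (a) and (b) fail. All indices are free at the last gate. Descending from there, we find a gate $h$, with its solution $\sigma$, such that $F(h)$ is large and $F(a)$ is small for every arc $a$ used by $\sigma$. We show that the claws of $h$ form a rich set.

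Fix a block $Y$. More than $19\ell/20$ of its indices are free at $h$. Passing to the mirror if necessary, we may assume that more than $19\ell/40$ of them satisfy $r\notin S_i$. Each such $i$ is read by $\sigma$ on a narrow arc $a_i$, and $S_i\subseteq R(a_i)$.

Consider any narrow arc $a$ used by $\sigma$. We can pass from $I(a)$ to $I(a)\cup K(a)$ through admissible sets, adding first $F(a)$ and then single indices. None of these sets is wide, and one step cannot turn a small set into a large one. Therefore either $I(a)\cup K(a)$ is small or $I(a)$ is large. Call $a$ *light* in the first case and *heavy* in the second.

For two heavy arcs the sets $I(a)$ intersect, and hence so do the sets $R(a)$. By (3.2) these kernels form a chain. If there are heavy arcs, let $a^*$ be the one with the least kernel. No heavy arc has its tail in $R(a^*)$. Thus all indices read on heavy arcs lie outside the large set $I(a^*)$.

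It follows that $a_i$ is light for more than $17\ell/40$ indices $i\in Y$. The maximal sets among the $R(a)$ with $a$ light are pairwise disjoint, by (3.2). Group our indices according to the maximal set containing $R(a_i)$. The group belonging to $R(a)$ lies in $I(a)\cup K(a)$, so it has fewer than $\ell/20$ elements.

Collect groups greedily into two sets, each of at least $\ell/20$ and fewer than $\ell/10$ elements. The remaining groups form a third set of more than $\ell/20$ elements. Indices from different groups have disjoint kernels $S_i$, so every transversal of the three sets is a claw. ∎

Let $M$ be a family of disjoint pairs and triples of indices. We say that $M$ is *realized* in $G$ if there is a cost function $d_M$, positive on all edges of the marking, such that:

- every $d_M$-optimal covering is regular;
- the words of these coverings, restricted to $\bigcup M$, are exactly the patterns which are odd on every member of $M$.

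A pair or triple is *split* by $J$ if it meets both $J$ and its complement.

(4.2) **Lemma.** *Let $M$ be a random family, every outcome of which is realized. Suppose that*
$$\mathbf E\,(3/4)^{|M\cap C|}\le\delta$$
*whenever $C$ is a rich set of triples, and whenever $C$ consists of all pairs and triples split by a given wide set. Then $\varphi(G)\ge 1/(4\delta)$.*

**Proof.** Take a program of size $s$ and prune it. By (4.1) its complete solutions are covered by at most $4s$ classes. There is one class for each gate as in (a), one for each arc of a gate or mirror as in (b), and one for each gate as in (c).

Draw $M$, and then a uniformly random pattern which is odd on every member of $M$. Choose a $d_M$-optimal complete solution with this pattern. Such a solution exists in the original program by (2.1), and it survives pruning because the optimal coverings are regular. We show that it falls in any given class with probability at most $\delta$.

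A class of type (a) or (b) is $J$-exchangeable for a wide set $J$, by (3.1) and (3.3). Condition on $M$, and let $T\in M$ be split by $J$. Exchanging two optimal members of the class gives two optimal solutions, since the sum of the costs is unchanged. These must be odd on $T$. Hence all optimal members of the class have the same parity on $T\cap J$. The random pattern has this parity with probability $1/2$.

For a class of type (c), let $T\in M$ be a claw of its gate. By (3.4) one of the four odd patterns on $T$ occurs in no optimal member of the class. The random pattern avoids it with probability $3/4$.

Given $M$, the patterns on its members are independent. Averaging over $M$ gives the bound $\delta$ in both cases. Thus $4s\delta\ge1$. ∎

## 5. Schrijver's digraph and the general lower bound

We use the digraph of [12], with three of its edges replaced by alternating paths. Its vertices are $u_j,v_j$ for all $j$ modulo 6, and $z_j,w_j$ for even $j$. Its edges are $(u_jv_j)$ for all $j$, and
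$$(u_ju_{j\pm1}),\quad (v_jv_{j\pm1}),\quad (u_jz_j),\quad (w_jz_j),\quad (w_jv_{j+1})\qquad\text{for even }j.$$

Call it $D$. It is acyclic. To draw it in the plane, take two concentric hexagons joined by spokes, and put $z_j,w_j$ inside the quadrilateral $u_ju_{j+1}v_{j+1}v_j$.

The two edges at $w_j$ form a dicut, in which we mark $(w_jv_{j+1})$. For even $j$ let $Z_j$ be the alternating path
$$u_{j-1},\ u_j,\ z_j,\ w_j,\ v_{j+1},\ v_{j+2}.$$
The twelve inner vertices of these three paths are exactly the sources and sinks of $D$. Let $c(e)$ be the number of ends of $e$ which are sources or sinks, increased by one if $e$ lies on none of the paths.

(5.1) **Lemma.** *The $c$-optimal coverings of $D$ are regular, and their words are exactly the four odd patterns.*

**Proof.** A covering has an edge at every source and sink, so it costs at least 12. Equality holds just when it lies within the three paths and has exactly one edge at each inner vertex. On each path it then consists either of the second and fourth edges (bit 1), or of the first, third and fifth (bit 0). We determine which of these eight sets are coverings. Bits are listed in the order $j=0,2,4$. By the symmetry $j\mapsto j+2$, four cases suffice.

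The only path edges entering the kernel $\{v_0,\dots,v_5\}$ are the marked ones. This excludes 000.

The path edges entering the kernel $\{u_5,u_0,u_1,v_5,v_0,v_1,z_0,w_0\}$ are the fifth edge of $Z_0$, the first of $Z_2$ and the fourth of $Z_4$. This excludes 110.

In the other cases it is enough to put all sources and sinks in one strong component, chosen edges being usable in both directions. For 111 this is done by the circuit
$$u_0\,u_5\,v_5\,w_4\,z_4\,u_4\,u_3\,v_3\,w_2\,z_2\,u_2\,u_1\,v_1\,w_0\,z_0\,u_0.$$
For 001 it is done by the circuit
$$u_4\,u_5\,u_0\,u_1\,u_2\,z_2\,w_2\,v_3\,v_4\,v_5\,w_4\,z_4\,u_4$$
together with the path $u_0z_0w_0v_1v_2v_3$. ∎

(5.2) **Lemma.** *Let $H$ be a set of triples on $N$ indices, each index lying in at most $\Delta$ triples, where $\Delta$ is fixed. There is a marked digraph with $O(N)$ edges in which every family of disjoint members of $H$ is realized.*

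**Proof.** The digraph $D^-=D-\{w_0,w_2,w_4\}$ is weakly connected. Fix a vertex $o$ in it. For each $T\in H$, assign the numbers $0,2,4$ to its three indices, and let $j(T,i)$ be the number assigned to $i$.

Consider tuples of vertices of $D^-$, with one coordinate for each $T\in H$. An edge between tuples changes one coordinate along an edge of $D^-$. Let $P_i$ be the digraph on the tuples whose coordinate is $o$ for every $T$ not containing $i$. It has at most $15^\Delta$ vertices.

Form $G$ from the union of the $P_i$ by adding a new source for each index $i$. This source has a marked edge to the tuple of $P_i$ with coordinates $v_{j(T,i)+1}$ for $T\ni i$, and an unmarked edge to the tuple with coordinates $z_{j(T,i)}$. The union of the $P_i$ is weakly connected, so all words occur.

Given a family $M$, assign cost 0 to the edges which change a coordinate outside $M$. They may be contracted. Each $P_i$ involves at most one member of $M$, and its other coordinates can be moved to $o$ along these edges.

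The contracted digraph therefore consists of one copy of $D$ for each $T\in M$, with some edges of $D^-$ repeated. These copies share only the vertex $o$. Each remaining source has two edges to $o$. Use the costs $c$ in the copies and cost 1 on those remaining edges, and apply (5.1). ∎

**Proof of the lower bound in Theorem B.** Let $N$ be large and even, and let $\eta=1/80$. There is a graph on the $N$ indices, with degrees bounded by an absolute constant, in which any two disjoint sets of at least $\eta N$ vertices are joined by an edge. Indeed, a random perfect matching fails to join two given such sets with probability at most $(1-\eta)^{\eta N/2}$. There are at most $3^N$ pairs of sets, so the union of a sufficiently large constant number of independent matchings will do.

Let $H$ consist of the triples formed by a vertex and two of its neighbours. Each index lies in at most a constant number $\Delta$ of them. Take the digraph given by (5.2), and use a single block, so that $\ell=N$.

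Consider three disjoint sets of at least $N/20$ indices each. All but at most $2\eta N$ vertices of the first have a neighbour in each of the other two. So $H$ contains at least $N/40$ of their transversals.

Consequently every set $C$ in (4.2) contains at least $N/40$ members of $H$. For a rich set this is immediate. For a wide set, apply the same statement after dividing the larger of it and its complement into two nearly equal parts. Among these members of $H$ we can choose at least $N/(120\Delta)$ disjoint ones.

Let each index independently pick a uniformly random member of $H$ containing it, if there is one. Let $M$ consist of the triples picked by all three of their indices. Disjoint members of $H$ belong to $M$ independently, each with probability at least $\Delta^{-3}$. Thus (4.2) applies with
$$\delta=\left(1-\frac1{4\Delta^3}\right)^{N/(120\Delta)}.$$

We get $\varphi(G)\ge2^{\Omega(N)}$ with $O(N)$ edges. Adding pendant edges cannot decrease $\varphi$, since they can be given cost 0. So the bound holds for all large $m$. ∎

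## 6. The planar lower bound

It is convenient to draw the dual. If $A$ is a connected plane digraph, an edge set is a covering of its dual exactly when its deletion makes $A$ acyclic. Dicuts of two edges correspond to directed circuits of length two, or *digons*.

Take an $\ell\times\ell$ board of unit squares, and let the $N=\ell^2$ squares be the indices.

(6.1) **Lemma.** *There is a marked planar digraph with $O(\ell^2)$ edges which realizes every family $M$ of disjoint sets of the following kind. Each pair consists of two squares with a common side, each triple lies in one row, and no row contains two triples.*

**Proof.** In the middle of each square draw a short directed segment, its *site*. At the end we shall thicken every site to a digon, whose marked edge has the direction of the site. First we describe a bounded number of *tiles*. These are drawings in a unit square, made of directed polygonal curves which meet the site only at its ends.

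*Triple tiles.* Let $D^*$ be the dual of $D$. The vertices $w_0,w_2,w_4$ become three faces bounded by digons. These digons are vertex-disjoint, since the $w_j$ lie in different quadrilaterals. Shrink each digon to a segment directed like its marked edge.

By a homeomorphism, draw $D^*$ in the interior of a $1\times3$ rectangle so that these segments are the three sites. We may arrange that each of the two dividing sides is crossed in finitely many points, all in its top third and none a vertex. The three squares are the triple tiles. The directed crossing points on the two dividing sides form the first and the second *bundle*.

*Link tiles.* In the middle third of each side fix two points, one for each direction of crossing, in the same way throughout the board. For each side of a square draw a simple directed path which enters through that side, traverses the site, and leaves through the same side. This gives four tiles.

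*Passing tiles.* Take a bundle, and either one link tile or none. Place the points of the bundle on both vertical sides of the square. Join corresponding points by disjoint, suitably directed curves which avoid the site and the chosen link. This is possible because a link cuts off a disc which meets the boundary of the square only in the middle third of one side. This gives ten tiles.

Now superimpose all tiles in every square. After a small perturbation, curves from different tiles meet in finitely many points. Make all these points vertices, and thicken the sites. Add edges between components if necessary. The result is a connected plane digraph $A$ with $O(\ell^2)$ edges. Let $G$ be its dual. Deleting one edge of each site digon and all other edges leaves $A$ acyclic, so all words occur.

Given $M$, select tiles as follows. For each pair, select the two link tiles at its common side. For each triple, select the three triple tiles in its squares, from left to right. In each square between them, select the passing tile for the appropriate bundle and for the link, if any, selected in that square.

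The selected curves and the site digons form a subdigraph of $A$. Give all other edges cost 0, so that they may be deleted freely. The components of the subdigraph are of three kinds.

The first kind is a subdivision of $D^*$. Give each part of a subdivided edge the cost $c$ of that edge. By (5.1) the optimal deletions are regular and give exactly the odd patterns on the triple.

The second kind consists of two digons and two paths which form a directed circuit with the two marked edges. Give every edge of this circuit cost 2, and the two unmarked digon edges cost 1. The optimum is 3. It is attained exactly by deleting the marked edge of one digon and the unmarked edge of the other. This gives the odd patterns on the pair.

The third kind is an isolated digon. Give both its edges cost 1. Together these costs realize $M$. ∎

**Proof of the lower bound in Theorem A.** Let the rows be the blocks. Each square picks one of five options uniformly at random: one of its four sides, or "triple". Each row proposes a uniformly random triple of its squares. All choices are independent.

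Let $M$ consist of the pairs of squares which both picked their common side, and of the proposed triples whose squares all picked "triple". By (6.1) every outcome is realized.

Let $C$ be rich. Each row contributes a member of $M\cap C$ with probability at least $20^{-3}5^{-3}=10^{-6}$, independently of the other rows. Hence
$$\mathbf E\,(3/4)^{|M\cap C|}\le(1-10^{-6}/4)^{\ell}.$$

Let $J$ be wide. We claim that it splits at least $\ell/20$ disjoint pairs of adjacent squares. This is clear if at least $\ell/20$ columns meet both $J$ and its complement. Suppose fewer do. Since $J$ is not small, it meets at least $\ell/20$ columns, and so contains a whole column. Since $J$ is not large, its complement contains a whole column too. Then every row contains a split pair, and the claim follows.

These pairs belong to $M$ independently, each with probability $1/25$. The expectation in (4.2) is therefore at most $(1-1/100)^{\ell/20}$.

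By (4.2), $\varphi(G)\ge2^{\Omega(\ell)}$, while $G$ has $O(\ell^2)$ edges. Pendant edges again give all large $m$. ∎

## 7. Upper bounds

For Theorem B, take two nodes with demands $-1$ and $1$. Join them by one arc for each covering $B$, with cost $d(B)$. This gives $\varphi(G)\le2^m$.

For Theorem A, let $G$ be plane. We may delete its loops. Fix a vertex $r$ and a face incident with it. Let $L$ be the planar bipartite incidence graph between the edges of $G$ on one side and all other vertices and faces on the other.

We use Temperley's bijection, in the form given by Kenyon, Propp and Wilson [7]. The perfect matchings of $L$ correspond to the spanning trees of the undirected graph underlying $G$, each vertex other than $r$ being matched to the first edge of its tree path to $r$.

A set $B$ is a covering exactly when every vertex can be reached from $r$ and can reach $r$, the edges of $B$ being usable in both directions. Each requirement is witnessed by a spanning tree. Thus:

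(7.1) *$B$ is a covering if and only if $L$ has perfect matchings $M_1,M_2$ such that $B$ contains every edge matched to its tail in $M_1$ and every edge matched to its head in $M_2$.*

By the separator theorem of Lipton and Tarjan [8], $L$ has a path decomposition of width $O(\sqrt m)$. Order the edges of $G$ by their first appearance in it. Each has at most four neighbours in $L$. Hence, at any place in this order, only $O(\sqrt m)$ vertices and faces are incident with both an earlier and a later edge.

Process the edges in this order. For each, choose its partners in $M_1$ and $M_2$ and whether it belongs to $B$, subject to (7.1). There are at most 32 choices. To ensure that both matchings are perfect, it suffices to remember which of those $O(\sqrt m)$ vertices and faces are already matched in each.

The states and transitions form an acyclic network with $m\,2^{O(\sqrt m)}$ arcs. A transition costs $d(e)$ if it puts $e$ into $B$, and 0 otherwise. A shortest path from the initial to the final state costs $\tau_d$. This completes the proofs of Theorems A and B. ∎

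**Remark.** In (7.1), replace the matchings by fractional perfect matchings $y_1,y_2$, and replace $B$ by a vector $x\ge 0$ with $x(e)\ge y_1(e,\text{tail of }e)$ and $x(e)\ge y_2(e,\text{head of }e)$. Then $x$ has sum at least 1 on every dicut. By the weighted Lucchesi–Younger theorem [10], [3], the minimum of $d\cdot x$ is $\tau_d$. This is the linear program of size $O(m)$ mentioned at the outset. It is two copies of Williams's formulation of planar spanning trees [14].

**Remark.** A monotone arithmetic circuit with addition, multiplication and permanent gates becomes a flow program when these operations are read as minimum, sum and assignment. Both lower bounds therefore apply to the number of wires in such a circuit for the generating polynomial of the coverings. Reductions of this kind are raised, for other polynomials, in [5, Question 5.6].

**Remark.** The theorems concern networks fixed in advance, and do not bound the running time of algorithms which adapt their networks to $d$. The integrality of demands and coefficients is used essentially in (2.3) and (2.4). The proofs do not cover fractional data, subtraction of gate values, or gates given by arbitrary totally unimodular systems. The standard facts on flows and planar duality used above can be found in [11].

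## References

[1] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Math.* **1** (1977) 185–204.

[2] S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, *Math. Programming* **153** (2015) 117–131; arXiv:1306.3119.

[3] A. Frank, How to make a digraph strongly connected, *Combinatorica* **1** (1981) 145–153.

[4] H. N. Gabow, Centroids, representations, and submodular flows, *J. Algorithms* **18** (1995) 586–628.

[5] J. A. Grochow, Monotone projection lower bounds from extended formulation lower bounds, *Theory of Computing* **13** (18) (2017) 1–15.

[6] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* **29** (1982) 874–897.

[7] R. W. Kenyon, J. G. Propp and D. B. Wilson, Trees and matchings, *Electronic J. Combinatorics* **7** (2000) R25.

[8] R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* **36** (1979) 177–189.

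[9] L. Lovász, Matching structure and the matching lattice, *J. Combinatorial Theory* (B) **43** (1987) 187–222.

[10] C. L. Lucchesi and D. H. Younger, A minimax theorem for directed graphs, *J. London Math. Soc.* (2) **17** (1978) 369–374.

[11] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[12] A. Schrijver, A counterexample to a conjecture of Edmonds and Giles, *Discrete Math.* **32** (1980) 213–214.

[13] F. B. Shepherd and A. Vetta, Visualizing, finding and packing dijoins, in: *Graph Theory and Combinatorial Optimization*, Springer, 2005, 219–254.

[14] J. C. Williams, A linear-size zero-one programming model for the minimum spanning tree problem in planar graphs, *Networks* **39** (2002) 53–60.

[15] R. T. Wong, A dual ascent approach for Steiner tree problems on a directed graph, *Math. Programming* **28** (1984) 271–287.
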